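# Wasserstein Distributionally Robust Control with Independent Disturbances: Limits, a Critical Radius, and Loss of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gim, Yang, and Kim proved that sampled Wasserstein robust Bellman values converge to differential-game values. Under Lipschitz and discount conditions, they also proved that these values are Lipschitz in the radius and center of the ball. We show that neither conclusion extends to independent disturbances whose laws are chosen in advance, and we identify the limit that holds instead. We assume a bounded uniformly continuous cost, a state-Lipschitz drift of subcritical growth, and a deterministic controller that observes past disturbances. Let $\sigma$ be the distance from the nominal law to the nearest point mass. For radii below $\sigma$, the limit is the value of a game against a blind adversary. From $\sigma$ on, it solves an obstacle problem with that value as obstacle. In scalar linear systems satisfying the Isaacs condition, the limit can jump at $\sigma$ by almost the whole increase that the stability bound permits between radii $0$ and $\sigma$. These systems also show that the stability constant is optimal. An adversary whose observations are delayed by many steps, but by a vanishing time, leads to a third limit. In both models, the lower game value can be guaranteed asymptotically for every system exactly when the ball contains at most one point mass.

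## 1 Introduction

A robust Bellman recursion lets the adversary see each disturbance before it chooses the next law. Exogenous noise is often modeled differently: the disturbances are independent, and their laws form an unknown sequence in the ambiguity set. We study the fluid limit of this second model.

Gim, Yang, and Kim [1] established the fluid limit of the recursion and the stability of the resulting game values. Their lower value maximizes over deterministic paths of laws, and fluid scaling averages out the noise. One might therefore expect independent disturbances to produce the same limit. However, noise that no longer moves the state can still serve the controller as a private coin. The adversary can withhold that coin only by choosing laws close to point masses.

We obtain two main results. *The independent-disturbance limit* (Theorem 4.3) holds under the hypotheses of the sampled limit in [1], for deterministic controllers that observe past disturbances. It equals a blind value $B$ if the ball contains no point mass. Otherwise it solves
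$$\min\{v-B,\ \rho v-H^Z(x,\nabla v)\}=0,$$
where $H^Z$ restricts the adversary to the point masses in the ball. *The maximal jump* (Theorem 5.2) occurs when the first point mass enters. In a scalar linear example with a symmetric nominal law, robustness costs an arbitrarily small fraction of the stability bound of [1] below that radius, and almost all of it at that radius. For the quadratic Wasserstein distance on $\mathbb R$, the critical radius is the nominal standard deviation.

The example settles the sharpness of the stability constant, left open in [1, Remark 6.7]. We also treat delayed adversaries (Theorem 6.1). Corollary 6.3 then determines when a controller with memory can guarantee the lower value without observing the law, a difficulty raised in [1, Remark 6.2].

Earlier Wasserstein scaling limits [1, 4, 5, 6] compose one-step operators and thus concern adaptive adversaries. Xin and Goldberg [2] study the independent formulation for inventory models and show that its value can differ from the dynamic programming value. For the linear-quadratic case, see [3]. We know of no previous fluid limit for this formulation. The benefit of randomized decisions under ambiguity is known [7, 8, 9], and differential games with a blind player were studied by Cardaliaguet and Souquière [10]. Kryazhimskii [17] compared full-memory and nonanticipative strategies under a compactness restriction on deterministic disturbance paths.

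Replacing randomization by observed noise is the subject of purification [11, 12, 13] and randomness extraction [14]. Our Lemma 4.2 adapts the standard random-function construction of extractors. The difficulty here is that the adversary controls the source and may turn it off. The controller must therefore recognize from one sample path when it has enough randomness, and must control the system until then. We also use control with a guide [15], proximal aiming [16], and the Barles–Souganidis method [18].

Section 2 fixes the model, and Section 3 constructs the candidate limits. Section 4 proves convergence, Section 5 gives the jump, and Section 6 compares information patterns.

## 2 Model and Standing Assumptions

### 2.1 Wasserstein Balls and Point Masses

Let $W\subset\mathbb R^\ell$ be closed, $r\ge1$, $\nu\in\mathcal P_r(W)$, and $\theta\ge0$. Put
$$\mathcal D=\{\mu\in\mathcal P_r(W):W_r(\mu,\nu)\le\theta\},\qquad Z=\{z\in W:\delta_z\in\mathcal D\}.$$
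The set $Z$ is compact. It is nonempty exactly when $\theta\ge\sigma$, where
$$\sigma=\min_{z\in W}\Big(\int|w-z|^r\,\nu(dw)\Big)^{1/r}.$$
For $W=\mathbb R^\ell$, $r=2$, and $\theta\ge\sigma$, it is the ball of radius $\sqrt{\theta^2-\sigma^2}$ about the mean of $\nu$.

The following hypotheses hold throughout.

**Assumption 2.1.** The control set $U$ is a nonempty compact subset of a Euclidean space, and $\rho>0$. The cost $c:\mathbb R^d\times U\to[0,\bar c]$ is continuous, and uniformly continuous in $x$ uniformly in $u$. The drift $f:\mathbb R^d\times U\times W\to\mathbb R^d$ is continuous, and
$$|f(x,u,w)-f(y,u,w)|\le\Lambda(w)|x-y|,\qquad |f(x,u,w)|\le\Lambda(w)(1+|x|),$$
where $\Lambda(w)=C_f(1+|w|^q)$, $C_f\ge1$, and $0\le q<r$.

Fix $s\in(1,2]$ with $sq\le r$. The $r$th moments are bounded on $\mathcal D$, so
$$\bar L:=\sup_{\mu\in\mathcal D}\|\Lambda\|_{L^s(\mu)}<\infty .$$
In particular, $\Lambda\le\bar L$ on $Z$.

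### 2.2 The Relaxed Game

Write $F(x,u,\mu)=\int f(x,u,w)\,\mu(dw)$. For measurable paths $a$ in $U$ and $b$ in $\mathcal D$, let
$$\dot Y_t=F(Y_t,a(t),b(t)),\quad Y_0=x,\qquad J(x;a,b)=\int_0^\infty e^{-\rho t}c(Y_t,a(t))\,dt .$$
The Elliott–Kalton values are
$$V^-(x)=\inf_\alpha\sup_bJ(x;\alpha[b],b),\qquad V^+(x)=\sup_\beta\inf_aJ(x;a,\beta[a]),$$
where $\alpha$ and $\beta$ are nonanticipative. Define
$$H^+=\max_{\mu\in\mathcal D}\min_{u\in U}\{c+p\cdot F\},\qquad H^-=\min_{u\in U}\max_{\mu\in\mathcal D}\{c+p\cdot F\},$$
$$H^Z(x,p)=\min_{u\in U}\max_{z\in Z}\{c(x,u)+p\cdot f(x,u,z)\},$$
with $H^Z=-\infty$ if $Z=\emptyset$. Both $H^+$ and $H^Z$ are at most $H^-$.

For a step $\Delta\in(0,1]$, put $\gamma=e^{-\rho\Delta}$. We write BUC for bounded and uniformly continuous. The following facts are from [1].

**(F1)** The ball $\mathcal D$ is convex and weakly compact, and $F$ is jointly continuous (Lemmas 2.3 and 2.4).

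**(F2)** The values $V^-\le V^+$ are the unique BUC viscosity solutions of $\rho v=H^+(x,\nabla v)$ and $\rho v=H^-(x,\nabla v)$, respectively. If $U$ is convex, $c$ is convex in $u$, and $f$ is affine in $u$, then the Isaacs condition $H^+=H^-$ holds. We then write $V=V^\pm$ (Theorems 3.7 and 3.9, Propositions 3.11 and 3.12).

**(F3)** The sampled Bellman equation
$$v(x)=\inf_{u\in U}\sup_{\mu\in\mathcal D}\Big\{\Delta c(x,u)+\gamma\int v(x+\Delta f(x,u,w))\,\mu(dw)\Big\}\tag{2.1}$$
has a unique BUC solution, which converges locally uniformly to $V^+$ as $\Delta\downarrow0$. With the optimizations reversed, the same holds with limit $V^-$ (Theorem 4.3).

**(F4)** Let $W=\mathbb R^\ell$. Suppose $f$ is $L_w$-Lipschitz in $w$, $c$ is $L_c$-Lipschitz in $x$, and $F$ is $L_F$-Lipschitz in $x$ on both balls considered, with $L_F<\rho$. Then (Theorem 6.6)
$$\|V^\pm_{\theta,\nu}-V^\pm_{\theta',\nu'}\|_\infty\le\kappa\big(|\theta-\theta'|+W_r(\nu,\nu')\big),\qquad\kappa=\frac{L_wL_c}{\rho(\rho-L_F)}.\tag{2.2}$$

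### 2.3 Sampled Values and Information Patterns

A *policy* $\pi$ is a sequence of Borel maps $u_k=\pi_k(w_0,\dots,w_{k-1})\in U$. A *randomized policy* may also depend on a private uniform random variable. If $f(x,u,\cdot)$ is injective, observing past states is enough to implement a policy.

For $\boldsymbol\mu=(\mu_k)\in\mathcal D^{\mathbb N}$, let the $w_k\sim\mu_k$ be independent, and set
$$X_{k+1}=X_k+\Delta f(X_k,u_k,w_k),\quad X_0=x,\qquad J_\Delta(x;\pi,\boldsymbol\mu)=\mathbb E\sum_{k\ge0}\Delta\gamma^kc(X_k,u_k).$$
These costs lie in $[0,\bar J]$, where $\bar J=e^\rho\bar c/\rho$. Our main object is
$$v^{\rm ind}_\Delta(x)=\inf_\pi\ \sup_{\boldsymbol\mu\in\mathcal D^{\mathbb N}}J_\Delta(x;\pi,\boldsymbol\mu).$$
Allowing randomized policies gives $v^{\rm ran}_\Delta\le v^{\rm ind}_\Delta$.

A *$D$-delayed adversary* chooses the conditional law $\mu_k\in\mathcal D$ of $w_k$, given the past, as a Borel function of $w_0,\dots,w_{k-D-1}$. Let $v^D_\Delta$ be the inf-sup value of deterministic policies against these adversaries.

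**Lemma 2.2.** *The following hold uniformly over randomized policies and over independent or delayed adversaries.*

*(i) There is a bounded concave modulus $\omega$, independent of $\Delta$, for the dependence of both $c$ and $J_\Delta$ on $x$.*

*(ii) $\big\|\max_{k\le n}|X_k-x|\big\|_{L^s}\le(1+|x|)(e^{\bar Ln\Delta}-1)$.*

*(iii) If $a,b$ are the step interpolations of $(u_k),(\mu_k)$, then $J_\Delta(x;\pi,\boldsymbol\mu)-\mathbb EJ(x;a,b)\to0$ for each $x$ as $\Delta\downarrow0$.*

*Proof.* (i) Trajectories with the same controls and disturbances satisfy $\mathbb E|X_k-X_k'|\le e^{\bar Lk\Delta}|x-x'|$. Let $\omega_c$ be a bounded concave modulus of $c$. By Jensen's inequality, we may take
$$\omega(h)=\omega_c(h)+e^\rho\int_0^\infty e^{-\rho t}\omega_c(e^{\bar Lt}h)\,dt.$$

(ii) Call the left side $A_n$. Conditioning and Minkowski's inequality give $A_{n+1}\le A_n+\Delta\bar L(1+|x|+A_n)$.

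(iii) Fix $T$ and consider $k\Delta\le T$. By (ii), the martingale
$$N_k=\Delta\sum_{j<k}\big[f(X_j,u_j,w_j)-F(X_j,u_j,\mu_j)\big]$$
has increments of $L^s$ norm $O(\Delta)$. Real martingale differences satisfy $\mathbb E|\sum d_j|^s\le2\sum\mathbb E|d_j|^s$ [19], so $\mathbb E|N_k|=O(\Delta^{1-1/s})$. Moreover,
$$|X_k-Y_{k\Delta}|\le|N_k|+\bar L\Delta\sum_{j<k}|X_j-Y_{j\Delta}|+O(\Delta).$$
Gronwall's inequality gives $\mathbb E|X_k-Y_{k\Delta}|=O(\Delta^{1-1/s})$. The costs up to time $T$ therefore differ by $o(1)$, and their tails are $O(e^{-\rho T})$. ∎

By (i), all sampled values have modulus $\omega$. Pointwise convergence of these values is therefore locally uniform.

## 3 The Blind Value and the Limit Equations

### 3.1 Copies Driven by a Common Disturbance

The *$M$-copy system* has state $(x^1,\dots,x^M)$, control set $U^M$, drift $(f(x^j,u^j,w))_{j\le M}$, and cost $M^{-1}\sum_jc(x^j,u^j)$. Every copy receives the same disturbance. This system satisfies Assumption 2.1. Let $V_M^\pm(x)$ be its game values at $(x,\dots,x)$, and define the *blind value*
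$$B(x)=\inf_{M\ge1}V_M^+(x).$$
The copies represent the possible trajectories of a controller whose random choice the adversary never sees.

**Proposition 3.1.** *As $\Delta\downarrow0$, $v^{\rm ran}_\Delta\to B$ locally uniformly. The function $B$ has modulus $\omega$ and satisfies $B=\inf_MV_M^-\le V^-$. For each $x$ and $\varepsilon>0$ there is an $M$ such that, for all small $\Delta$, some deterministic policies $\pi^1,\dots,\pi^M$ satisfy*
$$\sup_{\boldsymbol\mu\in\mathcal D^{\mathbb N}}\frac1M\sum_{j=1}^MJ_\Delta(x;\pi^j,\boldsymbol\mu)\le B(x)+\varepsilon.\tag{3.1}$$

*Proof.* *Step 1 (policies from copies).* Choose a Borel minimizer in (2.1) for the $M$-copy system. The controller can simulate the resulting closed loop from the observed disturbances. Let $\pi^j$ apply the control of copy $j$. Iterating (2.1) bounds the left side of (3.1) by the $M$-copy Bellman value. This tends to $V_M^+(x)$ by (F3), which proves (3.1).

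The expression in braces in (2.1) is jointly continuous, and affine in $\mu$. By the minimax theorem [20], the optimization $\max_\mu\min_u$ in the reversed $M$-copy equation equals $\min\max_\mu$ with the minimum taken over probability measures on $U^M$. Simulate the copies with controls drawn from a Borel minimizer, and follow one copy chosen uniformly at the start. By (F3),
$$\limsup_{\Delta\downarrow0}v^{\rm ran}_\Delta(x)\le\inf_MV_M^-(x)\le B(x).\tag{3.2}$$

*Step 2 (finitely many law sequences).* Fix $\varepsilon>0$, choose $T$ with $\bar Je^{-\rho T}\le\varepsilon$, and put $n=\lceil T/\Delta\rceil$. Relaxed trajectories from $x$ stay in a compact ball $E$ until time $T+1$. By (F1), there are a finite set $\mathcal D_0\subset\mathcal D$ containing $\nu$ and a map $\Pi:\mathcal D\to\mathcal D_0$ such that
$$|F(\cdot,\cdot,\mu)-F(\cdot,\cdot,\Pi\mu)|\le\Delta\quad\text{on }E\times U.$$

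For a path $b$, its average $\bar b_k$ over $[k\Delta,(k+1)\Delta]$ lies in $\mathcal D$. Put $\mathbf m(b)=(\Pi\bar b_k)_{k<n}$. We extend sequences in $\mathcal D_0^n$ by $\nu$ and identify them with step paths. If $a=u_k$ on step $k$, linearity in the law gives
$$Y_{(k+1)\Delta}=Y_{k\Delta}+\Delta F(Y_{k\Delta},u_k,\Pi\bar b_k)+O(\Delta^2),\qquad k<n,$$
under both $b$ and $\mathbf m(b)$. By Gronwall's inequality, uniformly over $b$ and step controls $a$,
$$J(x;a,b)\le J(x;a,\mathbf m(b))+\varepsilon+o(1).\tag{3.3}$$

*Step 3 (copies from a policy).* Let $\pi$ be $\varepsilon$-optimal for $v^{\rm ran}_\Delta(x)$. Let $\Theta$ consist of its private variable and independent samples $w_{k,\mu}\sim\mu$, for $k\ge0$ and $\mu\in\mathcal D_0$. Feeding $(w_{k,m_k})_k$ to $\pi$ gives a step control $a(\mathbf m,\Theta)$. Its $k$th value depends on $\mathbf m$ only through $m_0,\dots,m_{k-1}$. By Lemma 2.2(iii),
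$$\mathbb EJ(x;a(\mathbf m,\Theta),\mathbf m)\le v^{\rm ran}_\Delta(x)+\varepsilon+o(1).$$
There are finitely many $\mathbf m$. The law of large numbers therefore gives realizations $\Theta_1,\dots,\Theta_M$ with
$$\frac1M\sum_jJ(x;a(\mathbf m,\Theta_j),\mathbf m)\le v^{\rm ran}_\Delta(x)+2\varepsilon+o(1)\quad\text{for all }\mathbf m.\tag{3.4}$$

Let $\beta$ be any adversary strategy in the $M$-copy game. There is a control $\mathbf a=(a^j)$ with $a^j=a(\mathbf m(\beta[\mathbf a]),\Theta_j)$ for every $j$. Indeed, $\mathbf a$ on $[0,k\Delta]$ determines $\beta[\mathbf a]$ there, hence $m_0,\dots,m_{k-1}$, and hence $\mathbf a$ on the next step. Now (3.3) and (3.4) give
$$B(x)\le V_M^+(x)\le v^{\rm ran}_\Delta(x)+3\varepsilon+o(1).$$
Together with (3.2) and Lemma 2.2(i), this proves the remaining claims. ∎

### 3.2 Two Hamilton–Jacobi Equations

For $Z\ne\emptyset$, define
$$T^Z_\Delta v(x)=\inf_{u\in U}\sup_{z\in Z}\{\Delta c(x,u)+\gamma v(x+\Delta f(x,u,z))\}.$$
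The map $v\mapsto\max\{v^{\rm ran}_\Delta,T^Z_\Delta v\}$ is a monotone contraction on bounded functions. Its fixed point satisfies
$$g_\Delta=\max\{v^{\rm ran}_\Delta,T^Z_\Delta g_\Delta\},\qquad0\le g_\Delta\le\bar J.\tag{3.5}$$

**Lemma 3.2.** *(i) If $Z\ne\emptyset$, then $g_\Delta$ converges locally uniformly to the unique BUC viscosity solution of*
$$\min\{v-B,\ \rho v-H^Z(x,\nabla v)\}=0.\tag{3.6}$$
*Every BUC subsolution of (3.6) lies below every BUC supersolution.*

*(ii) There is a unique BUC viscosity solution $V^{\rm del}$ of*
$$\rho v=\max\{H^+,H^Z\}(x,\nabla v).\tag{3.7}$$

*Proof.* *Comparison.* Both Hamiltonians satisfy
$$|H(x,p)-H(y,p')|\le\omega(|x-y|)+\bar L|p||x-y|+\bar L(1+|y|)|p-p'|.\tag{3.8}$$
Let $v_1$ be a subsolution and $v_2$ a supersolution of (3.6). Following [1, Theorem 3.9], let $(\bar x,\bar y)$ maximize
$$v_1(x)-v_2(y)-\frac{|x-y|^2}{2\varepsilon}-\delta\log(1+|x|^2)-\delta\log(1+|y|^2).$$
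Boundedness and uniform continuity give $|\bar x-\bar y|^2/\varepsilon\to0$ as $\varepsilon\downarrow0$.

If $v_1(\bar x)\le B(\bar x)$, then $v_1(\bar x)-v_2(\bar y)\le\omega(|\bar x-\bar y|)$, since $v_2\ge B$. Otherwise both differential inequalities apply, and (3.8) gives $\rho(v_1(\bar x)-v_2(\bar y))\le6\bar L\delta+o(1)$. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ proves $v_1\le v_2$. The second case alone proves comparison for (3.7).

*Compactness.* The least modulus $\omega_g$ of $g_\Delta$ satisfies
$$\omega_g(h)\le\max\{\omega(h),\ \Delta\omega(h)+\gamma\omega_g(e^{\bar L\Delta}h)\}.$$
Iteration yields
$$\omega_g(h)\le e^\rho\int_0^\infty e^{-\rho t}\omega(e^{\bar Lt}h)\,dt+\sup_{t\ge0}e^{-\rho t}\omega(e^{\bar Lt}h).$$
This bound is independent of $\Delta$ and vanishes as $h\downarrow0$. Hence subsequences converge locally uniformly to BUC limits $v\ge B$.

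*Identification.* Suppose $v-\varphi$ has a strict local minimum at $x_0$, with $\varphi\in C^1$. At local minima $x_\Delta\to x_0$ of $g_\Delta-\varphi$, the inequality $g_\Delta\ge T_\Delta^Zg_\Delta$ gives
$$(1-\gamma)g_\Delta(x_\Delta)\ge\Delta H^Z(x_\Delta,\nabla\varphi(x_\Delta))+o(\Delta).$$
Thus $v$ is a supersolution. If $v(x_0)>B(x_0)$, then $g_\Delta=T_\Delta^Zg_\Delta$ near $x_0$ for small $\Delta$ in the subsequence. The same argument at maxima then gives the subsolution inequality. Comparison proves (i).

If $Z=\emptyset$, part (ii) is (F2). Otherwise, repeat the last two arguments for the operator
$$v\mapsto\max\Big\{T_\Delta^Zv,\ \sup_\mu\inf_u\big[\Delta c+\gamma v(\cdot+\Delta F)\big]\Big\}.$$
It obeys the same modulus bound and is consistent with (3.7). ∎

Define $V^{\rm ind}=B$ if $\theta<\sigma$, and let $V^{\rm ind}$ be the solution of (3.6) if $\theta\ge\sigma$. In the latter case $V^+$ is a supersolution of (3.6). Hence $B\le V^{\rm ind}\le V^+$ in both cases.

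## 4 From Independent Disturbances to the Obstacle Problem

### 4.1 Extracting a Fair Index

We first separate observations that are near an admissible point mass from observations that no admissible law can make certain.

**Lemma 4.1.** *For each $\delta>0$, there are $\eta\in(0,1)$ and a finite Borel partition $\mathcal C$ of $W$ into* quiet *and* noisy *cells with the following properties. Each quiet cell $C$ lies within distance $\delta$ of a point $z(C)\in Z$. Each noisy cell satisfies $\mu(C)\le1-\eta$ for all $\mu\in\mathcal D$.*

*Proof.* For large $R_0$, the set $\{|w|>R_0\}$ has mass at most $1/2$ under every $\mu\in\mathcal D$. Declare it noisy.

Each $w\in W\setminus Z$ has an open neighborhood $O_w$ with $\sup_{\mu\in\mathcal D}\mu(O_w)<1$. Otherwise, laws in $\mathcal D$ would converge weakly to $\delta_w$, contradicting (F1). For $z\in Z$, let $O_z$ be the open ball of radius $\delta$. Take a finite subcover of $W\cap\{|w|\le R_0\}$ and make its members disjoint. ∎

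Given such a partition and an integer $n$, put $K=\lceil\log^2n\rceil$. Let $\tau$ be the first $t$ for which $K$ of $w_0,\dots,w_{t-1}$ lie in noisy cells. By Hölder's inequality,
$$\mathbb E\sum_{k<\tau\wedge n}\mathbf 1_{\{w_k\text{ noisy}\}}\Lambda(w_k)\le\bar LK^{1-1/s}n^{1/s}=o(n).\tag{4.1}$$

Let $\mathcal Y_n$ be the set of words in $\mathcal C$ that have length at most $n$, contain exactly $K$ noisy cells, and end in one. On $\{\tau\le n\}$, the cells observed before step $\tau$ form a word in $\mathcal Y_n$. Functions on $\mathcal Y_n$ are regarded as random variables on this event.

**Lemma 4.2.** *Fix the partition and integers $I,M$. For all sufficiently large $n$ and every $\iota:\mathcal Y_n\to\{1,\dots,I\}$, there is a map $\zeta:\mathcal Y_n\to\{1,\dots,M\}$ such that*
$$\sum_{t\le n}\sum_{i,j}\Big|\mathbb P(\tau=t,\iota=i,\zeta=j)-\frac1M\mathbb P(\tau=t,\iota=i)\Big|\le\frac1n\tag{4.2}$$
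*simultaneously for all independent $w_k$ with laws in $\mathcal D$.*

*Proof.* Fix the laws. A word $y=(C_0,\dots,C_{t-1})\in\mathcal Y_n$ has probability $P(y)=\prod_k\mu_k(C_k)\le(1-\eta)^K$. Distinct words describe disjoint events, so $\sum_yP(y)^2\le(1-\eta)^K$.

Choose the values $\zeta(y)$ independently and uniformly. The term indexed by $(t,i,j)$ in (4.2) is the absolute value of
$$\Xi=\sum_{|y|=t,\ \iota(y)=i}P(y)\big(\mathbf 1_{\{\zeta(y)=j\}}-1/M\big).$$
By Hoeffding's inequality, $|\Xi|>n^{-3}$ has probability at most $2\exp(-2n^{-6}(1-\eta)^{-K})$.

A subset of $\mathcal D$ of size at most $(1+|\mathcal C|n^4)^{|\mathcal C|}$ approximates every vector $(\mu(C))_{C\in\mathcal C}$, $\mu\in\mathcal D$, within $n^{-4}$ in $\ell^1$. It yields $\exp(O(n\log n))$ sequences of length $n$. The factor $(1-\eta)^{-K}$ grows faster than any power of $n$. A union bound therefore gives one $\zeta$ with $|\Xi|\le n^{-3}$ for all these sequences and all $(t,i,j)$.

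Finally, $\Xi$ is the expectation of a function of $n$ cells that is bounded by one in absolute value. Approximating an arbitrary law sequence changes it by at most $n\cdot n^{-4}$. The sum in (4.2) is thus at most $2IM/n^2$. ∎

### 4.2 The Fluid Limit

**Theorem 4.3 (Independent-disturbance limit).** *Under Assumption 2.1,*
$$v^{\rm ind}_\Delta\longrightarrow V^{\rm ind}\quad\text{locally uniformly on }\mathbb R^d\text{ as }\Delta\downarrow0.$$
*That is, the limit is $B$ for $\theta<\sigma$ and the solution of (3.6) for $\theta\ge\sigma$.*

*Proof.* Assume first that $Z\ne\emptyset$.

*Step 1 (lower bound).* The first action of a deterministic policy is fixed. If $\mu_0=\delta_z$, then the next state and the continuation policy are fixed as well. Maximizing over $z$ and the remaining laws gives $v^{\rm ind}_\Delta\ge T^Z_\Delta v^{\rm ind}_\Delta$. Also $v^{\rm ind}_\Delta\ge v^{\rm ran}_\Delta$. Iterating the monotone contraction in (3.5) yields $v^{\rm ind}_\Delta\ge g_\Delta$.

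*Step 2 (the policy).* Fix $x$ and $\varepsilon>0$. Choose $T$ with $\bar Je^{-\rho T}\le\varepsilon$, and put $n=\lceil T/\Delta\rceil$. Let $E$ be the closed ball about the origin of radius $(1+|x|)e^{\bar L(T+1)}$. Choose $x_1,\dots,x_I$ such that $\min_i\omega(|\xi-x_i|)\le\varepsilon$ for every $\xi\in E$.

For each $i$, take policies $\pi^{i,1},\dots,\pi^{i,M}$ satisfying (3.1) at $x_i$. By repeating policies, we may use one $M$ for all $i$ and all small $\Delta$.

Take a partition from Lemma 4.1, with $\delta\le1$ chosen in Step 3. Fix $z_*\in Z$. Put $z_k=z(C)$ if $w_k$ lies in a quiet cell $C$, and $z_k=z_*$ otherwise. For $k<\tau\wedge n$, the controller updates a guide
$$\xi_{k+1}=\xi_k+\Delta f(\xi_k,u_k,z_k),\qquad\xi_0=x,$$
where $u_k$ attains the minimum in $T_\Delta^Zg_\Delta(\xi_k)$. It applies this $u_k$ to the true system. The guide stays in $E$ and depends only on the observed cells.

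On $\{\tau\le n\}$, let $\iota$ index a point $x_i$ nearest to $\xi_\tau$. This is a function on $\mathcal Y_n$, so Lemma 4.2 supplies $\zeta$. From step $\tau$ on, apply $\pi^{\iota,\zeta}$ to the new disturbances $w_\tau,w_{\tau+1},\dots$. If $\tau>n$, use a fixed action from step $n$ on. The resulting policy $\pi$ is deterministic.

Along every sample path, (3.5) gives $g_\Delta(\xi_k)\ge\Delta c(\xi_k,u_k)+\gamma g_\Delta(\xi_{k+1})$ for $k<\tau\wedge n$. Hence
$$\sum_{k<\tau\wedge n}\Delta\gamma^kc(\xi_k,u_k)+\mathbf 1_{\{\tau\le n\}}\gamma^\tau v^{\rm ran}_\Delta(\xi_\tau)\le g_\Delta(x).\tag{4.3}$$

*Step 3 (tracking).* All estimates below are uniform in $\boldsymbol\mu$. Put $e_k=\max_{j\le k\wedge\tau}|X_j-\xi_j|$. Then
$$e_{k+1}\le(1+\Delta\Lambda(w_k))e_k+\Delta\mathbf 1_{\{k<\tau\}}|f(\xi_k,u_k,w_k)-f(\xi_k,u_k,z_k)|.$$
At a noisy step, the last absolute value is at most a constant times $\Lambda(w_k)$. At a quiet step, it is at most $\omega_f(\delta)$, where $\omega_f$ is a modulus of $f$ on the compact set $E\times U\times\{w\in W:\operatorname{dist}(w,Z)\le1\}$. Since $w_k$ is independent of $e_k$, (4.1) gives
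$$\mathbb Ee_n\le e^{\bar L(T+1)}(T+1)\omega_f(\delta)+o(1).$$
By concavity of $\omega$, we can fix $\delta$ so that $(T+2)\,\mathbb E\omega(e_n)\le\varepsilon$ for all small $\Delta$.

*Step 4 (continuation cost).* Define
$$\Gamma(t,i,j)=\gamma^tJ_\Delta\big(x_i;\pi^{i,j},(\mu_{t+k})_{k\ge0}\big).$$
Given the past at $\tau=t$, the later disturbances remain independent with laws $\mu_t,\mu_{t+1},\dots$. By Lemma 2.2(i), the discounted continuation cost is at most $\Gamma(\tau,\iota,\zeta)+\omega(e_n)+\varepsilon$. Step 3 and the tail bound give
$$J_\Delta(x;\pi,\boldsymbol\mu)\le\mathbb E\Big[\sum_{k<\tau\wedge n}\Delta\gamma^kc(\xi_k,u_k)+\mathbf 1_{\{\tau\le n\}}\Gamma(\tau,\iota,\zeta)\Big]+3\varepsilon.$$
By (4.2), replacing $\Gamma(\tau,\iota,\zeta)$ by its average over the last index changes the expectation by at most $\bar J/n$. By Proposition 3.1, this average is at most
$$\gamma^\tau B(x_\iota)+\varepsilon\le\gamma^\tau v^{\rm ran}_\Delta(\xi_\tau)+2\varepsilon+o(1).$$
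Now (4.3) yields $v^{\rm ind}_\Delta(x)\le g_\Delta(x)+5\varepsilon+o(1)$. Step 1 and Lemma 3.2 finish this case.

*Step 5 (no point masses).* If $Z=\emptyset$, every cell is noisy and $\tau=K$. Use a fixed action for $K$ steps. These steps cost $O(K\Delta)=o(1)$, and $\mathbb E|X_K-x|=o(1)$ by Lemma 2.2(ii). Then use $\pi^\zeta$, with the policies from (3.1) and $\zeta$ from Lemma 4.2 for $I=1$. As in Step 4, the total cost is at most $B(x)+\varepsilon+o(1)$. The lower bound follows from $v^{\rm ind}_\Delta\ge v^{\rm ran}_\Delta$. ∎

## 5 Stability and Its Failure at the Critical Radius

Below the critical radius, the stability estimate survives with the same constant.

**Proposition 5.1.** *Under the hypotheses of (F4), estimate (2.2) holds for $B$. It therefore holds for $V^{\rm ind}$ if neither ball contains a point mass.*

*Proof.* In the coordinates $(x^1,\dots,x^M)/\sqrt M$, the $M$-copy system has the same constants $L_F$, $L_w$, and $L_c$. Apply (F4) to $V_M^+$ and take the infimum over $M$. ∎

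Let $V_0$ be the value at radius zero. The constant sequence $\nu$ is always admissible, so $V_0\le V^{\rm ind}_\theta$ by Lemma 2.2(iii). Under the hypotheses of (F4),
$$V_0\le V^{\rm ind}_\theta\le V^+_\theta\le V_0+\kappa\theta.\tag{5.1}$$
A jump at $\theta=\sigma$ can thus have size at most $\kappa\sigma$. The next theorem comes arbitrarily close to this size.

**Theorem 5.2 (Maximal jump).** *Let $W=\mathbb R$, $r>1$, and let $\nu\ne\delta_0$ be symmetric about zero. Fix $0<L<\rho$, $\bar\theta>\sigma$, and $\varepsilon\in(0,1/2)$. There are $A,R>0$ for which the system*
$$f(x,u,w)=Lx+u+w,\qquad U=[-A,A],\qquad c(x,u)=(R-|x|)^+\tag{5.2}$$
*satisfies Assumption 2.1, the Isaacs condition, and the hypotheses of (F4) with $\kappa=1/(\rho(\rho-L))$, and*
$$V_\theta(0)-V_0(0)\ge(1-\varepsilon)\kappa\theta\qquad(0\le\theta\le\bar\theta),\tag{5.3}$$
$$V^{\rm ind}_\theta(0)-V_0(0)\le\varepsilon\kappa\theta\qquad(0\le\theta<\sigma),\tag{5.4}$$
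$$V^{\rm ind}_\theta(0)-V_0(0)\ge(1-\varepsilon)\kappa\theta\qquad(\sigma\le\theta\le\bar\theta).\tag{5.5}$$

*Proof.* The hypotheses hold with $q=1$, $L_F=L$, and $L_w=L_c=1$. Means of laws in $\mathcal D$ lie in $[-\theta,\theta]$, and translates of $\nu$ attain all of them. The function $z\mapsto\int|w-z|^r\,d\nu$ is convex and even, so $0\in Z$ whenever $\theta\ge\sigma$.

Put $\phi(t)=(e^{Lt}-1)/L$, so that $\int_0^\infty e^{-\rho t}\phi(t)\,dt=\kappa$. Choose $0<t_0<T$, and then $A$ and $R$, with
$$e^{-\rho t_0}\ge1-\frac\varepsilon2,\qquad\int_T^\infty e^{-\rho t}\phi(t)\,dt\le\frac{\varepsilon\kappa}2,\qquad A\ge\max\Big\{\bar\theta,\frac{2\bar\theta}{L\phi(t_0)}\Big\},\qquad R=2A\phi(T).$$
Write $G(y)=(R-y)^+$. At radius zero we have $|Y_t|\le A\phi(t)$, with equality for $a\equiv A$. Hence
$$V_0(0)=\int_0^\infty e^{-\rho t}G(A\phi(t))\,dt.$$

*The game value.* Let the adversary answer $a(t)$ with the translate of $\nu$ whose mean is $-\theta a(t)/A$. Then $|Y_t|\le(A-\theta)\phi(t)$, and
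$$V_\theta(0)\ge\int_0^\infty e^{-\rho t}G((A-\theta)\phi(t))\,dt\ge V_0(0)+\theta\int_0^Te^{-\rho t}\phi(t)\,dt.\tag{5.6}$$
This proves (5.3).

*Below the critical radius.* Choose $u\equiv A$ or $u\equiv-A$ by a fair coin. Against a deterministic law path, the two relaxed trajectories satisfy
$$|Y_t^\pm|=A\phi(t)\pm\psi(t),\qquad|\psi(t)|\le\theta\phi(t),$$
with the same function $\psi$. For $t\le T$, both values lie in $[0,R]$, so the mean running cost is exactly $G(A\phi(t))$. Afterwards it exceeds this by at most $\theta\phi(t)$. Lemma 2.2(iii) and Proposition 3.1 give $B(0)\le V_0(0)+\varepsilon\kappa\theta/2$. Since $V^{\rm ind}=B$ here, (5.4) follows.

*At and above the critical radius.* Fix a deterministic policy. Let the adversary use $\delta_0$ until time $t_1=\Delta\lceil t_0/\Delta\rceil$. Then $Y_{t_1}$ is deterministic, and by symmetry we may suppose $Y_{t_1}\ge0$. From time $t_1$ on, use the translate of $\nu$ with mean $-\theta$. This is a deterministic sequence of laws.

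For $t=t_1+h$ with $h\ge0$, every realization of the controls gives
$$-(A+\theta)\phi(h)\le Y_t\le A\phi(t)-\theta\phi(h).$$
We have $\phi(t)=\phi(h)+e^{Lh}\phi(t_1)$ and
$$2\theta\phi(h)\le2\theta e^{Lh}/L\le Ae^{Lh}\phi(t_1).$$
Therefore $|Y_t|\le A\phi(t)-\theta\phi(h)$. Before $t_1$, we have $|Y_t|\le A\phi(t)$. Lemma 2.2(iii) and Theorem 4.3 now yield
$$V_\theta^{\rm ind}(0)-V_0(0)\ge\theta\int_{t_0}^Te^{-\rho t}\phi(t-t_0)\,dt\ge\theta\kappa\Big(e^{-\rho t_0}-\frac\varepsilon2\Big).$$
This proves (5.5). ∎

**Remark 5.3 (Consequences).** By (5.3), the constant in (2.2) cannot be multiplied by any factor below one. For $0<\theta<\sigma$, the game overstates the cost of robustness against independent disturbances by a factor of at least $(1-\varepsilon)/\varepsilon$. The jump at $\sigma$ is at least $(1-2\varepsilon)\kappa\sigma$.

The limit is also discontinuous in the center. Fix $\theta=\sigma$ and dilate $\nu$ by a factor $1+h$. This moves the center by at most $h\sigma$ in $W_r$ and leaves $V_0$ unchanged. It removes all point masses from the ball, so the bound (5.4) applies for every $h>0$.

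## 6 Modeling Comparisons

### 6.1 An Adversary with a Short Delay

Under a short delay, the adversary knows the state up to a vanishing error, but it may be unable to predict the next action.

**Theorem 6.1.** *Under Assumption 2.1, if $D=D_\Delta\to\infty$ and $\Delta D\to0$, then $v^D_\Delta\to V^{\rm del}$ locally uniformly, where $V^{\rm del}$ solves (3.7).*

*Proof.* Write $H=\max\{H^+,H^Z\}$ and fix $\varepsilon>0$.

*Step 1 (regularization).* Let $\varphi(x)=\min_y\{V^{\rm del}(y)+|x-y|^2/(2\lambda)\}$. Choose a Borel minimizer $y(x)$, and put $p(x)=(x-y(x))/\lambda$. The supersolution property gives
$$H(y(x),p(x))\le\rho V^{\rm del}(y(x))\le\rho\varphi(x).$$
Since $V^{\rm del}$ is BUC, $|x-y(x)|^2/\lambda\to0$ uniformly as $\lambda\downarrow0$. By (3.8), for a small fixed $\lambda$,
$$\|\varphi-V^{\rm del}\|_\infty\le\varepsilon,\qquad H(x,p(x))\le\rho\varphi(x)+\varepsilon,\qquad\varphi(x+\xi)\le\varphi(x)+p(x)\cdot\xi+C|\xi|^s.$$
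For $|\xi|\le1$, the last bound follows by using $y(x)$ as a competitor. For $|\xi|>1$, it follows because $\varphi$ and $p$ are bounded. The corresponding sup-convolution satisfies the last two inequalities reversed, with $-\varepsilon$ and $-C$.

*Step 2 (one block).* Consider $n$ steps starting at step $t$, where $h=n\Delta\to0$, $X_t=y$, and $|y|\le R_0$. Put $p=p(y)$ and $\Psi(u,w)=c(y,u)+p\cdot f(y,u,w)$. Expectations in this step are conditional on $w_0,\dots,w_{t-1}$.

Lemma 2.2(ii) gives $\mathbb E\max_{k\le n}|X_{t+k}-y|^s=O(h^s)$. Freezing the state at $y$ therefore changes the expected cost and displacement by $o(h)$, and the remainder in Step 1 is also $o(h)$. Uniformly in both players' choices,
$$\mathbb E\Big[\sum_{k<n}\Delta\gamma^kc(X_{t+k},u_{t+k})+\gamma^n\varphi(X_{t+n})\Big]-\varphi(y)\le h\big(\bar\Psi-\rho\varphi(y)\big)+o(h),\tag{6.1}$$
where $\bar\Psi=n^{-1}\mathbb E\sum_{k<n}\Psi(u_{t+k},w_{t+k})$. The inequality is reversed for the sup-convolution.

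*Step 3 (the controller).* Take $n=D$. The disturbances in a block are then conditionally independent, with laws in $\mathcal D$. We claim that the controller can ensure $\bar\Psi\le H(y,p)+3\varepsilon$ for large $n$. Both sides are equicontinuous on bounded sets of $(y,p)$. It thus suffices to obtain error $\varepsilon+o(1)$ at each point of a finite net.

Fix such a point. By the minimax theorem and approximation by empirical measures, there are $u^1,\dots,u^M\in U$ with
$$\frac1M\sum_j\int\Psi(u^j,w)\,\mu(dw)\le H^+(y,p)+\varepsilon\quad\text{for all }\mu\in\mathcal D.$$
Apply Section 4.1 within the block, with $I=1$, counting steps from its start. Before $\tau$, use a minimizer in $H^Z(y,p)$, or any action if $Z=\emptyset$. From $\tau$ on, use $u^\zeta$.

For small $\delta$, each quiet step before $\tau$ contributes at most $H^Z+\varepsilon$. By (4.1), the noisy steps before $\tau$ contribute $o(n)$ to $\mathbb E\sum_k|\Psi-H|$. Independence and (4.2) give
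$$\mathbb E\big[\mathbf 1_{\{\tau\le k\}}\Psi(u^\zeta,w_k)\big]\le\mathbb P(\tau\le k)(H^++\varepsilon)+O(1/n).$$
Summing over $k<n$ proves the claim.

*Step 4 (the adversary).* Fix a deterministic policy and use the sup-convolution. Take $n=\lceil\sqrt{D/\Delta}\,\rceil$, so that $D/n\to0$ and $n\Delta\to0$. During the first $D$ steps of each block, play a fixed point mass from $\mathcal D$, or $\nu$ if there is none. After these steps, the adversary knows the history before the block, and hence $(y,p)$.

If $H^+\ge H^Z$ at $(y,p)$, it plays a maximizer in $H^+$ for the rest of the block. Otherwise it continues with point masses. In that case it knows every disturbance so far, so it can compute the next action and choose $z\in Z$ with $\Psi\ge H^Z$. These choices can be made Borel. In either case, $\bar\Psi\ge H(y,p)-O(D/n)$.

*Step 5 (summation).* Sum (6.1) over the blocks with their discount factors. Stop at the first block that starts after time $T$ or outside the ball of radius $R_0$. By Lemma 2.2(ii), the latter occurs with probability at most $C_{x,T}/R_0$. The remaining cost and $\varphi$ are bounded by $\bar J$. Steps 3 and 4 therefore give the two sides of
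$$\limsup_{\Delta\downarrow0}|v_\Delta^D(x)-V^{\rm del}(x)|\le\varepsilon+\frac{4\varepsilon}\rho+\bar J\Big(e^{-\rho T}+\frac{C_{x,T}}{R_0}\Big).$$
Let $R_0\to\infty$, then $T\to\infty$, and then $\varepsilon\downarrow0$. ∎

**Remark 6.2 (The delay must vanish).** Under the Isaacs condition, $V^{\rm del}=V$. The condition $\Delta D\to0$ is still needed. In Theorem 5.2, take $0<\theta<\sigma$ and $\Delta D\to t_*>0$. The first $D$ laws are deterministic. By Lemma 4.2, the controller can extract an asymptotically fair sign in time $o(1)$ and then hold $u=\pm A$. Up to $o(1)$, its mean running cost is $G(A\phi(t))$ for $t<\min\{t_*,T\}$ and at most $G((A-\theta)\phi(t))$ afterwards. By (5.6), $\limsup v^D_\Delta(0)<V_\theta(0)$.

### 6.2 When the Lower Value Can Be Guaranteed

**Corollary 6.3.** *For a fixed ball $\mathcal D$, the following are equivalent.*

*(i) The ball contains at most one point mass.*

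*(ii) $V^{\rm ind}\le V^-$ for every system satisfying Assumption 2.1.*

*(iii) $V^{\rm del}=V^-$ for every system satisfying Assumption 2.1.*

*For $W=\mathbb R^\ell$ and $r>1$, these conditions hold exactly when $\theta\le\sigma$.*

*Proof.* Under (i), $H^Z\le H^+$, which gives (iii). Since $B\le V^-$, statement (ii) is immediate if $Z=\emptyset$. If $Z$ is a singleton, $V^-$ is a supersolution of (3.6), and comparison gives (ii).

Conversely, let $z_+\ne z_-$ belong to $Z$. Choose a continuous $\psi:W\to[-1,1]$ with $\psi(z_\pm)=\pm1$. Take $d=1$, $U=\{-1,1\}$, $f=u\psi(w)$, and $c=1+\tanh x$. The ball contains $(\delta_{z_+}+\delta_{z_-})/2$, so $H^+=c$, while $H^Z=H^-=c+|p|$. Hence $V^+$ solves both (3.6) and (3.7), and
$$V^{\rm ind}(x)=V^{\rm del}(x)=\int_0^\infty e^{-\rho t}c(x+t)\,dt>\frac{c(x)}\rho=V^-(x).$$
The last assertion follows from continuity and strict convexity of $z\mapsto\int|w-z|^r\,d\nu$. ∎

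In particular, if $\theta<\sigma$, there is for each $x$ and $\Delta$ a deterministic policy with cost at most $B(x)+o(1)$ under every independent sequence with laws in the ball. It needs no knowledge of the true laws. No smaller bound holds uniformly over these sequences.

### 6.3 The Bellman Operator Does Not Determine the Limit

The $M$-copy games contain information that the one-step operator discards.

**Proposition 6.4.** *Let $W,r,\nu,L,\rho$ be as in Theorem 5.2, and let $0<\theta<\sigma$. There are two systems satisfying Assumption 2.1 and the Isaacs condition that have the same sampled Bellman operators, in both orders and for every $\Delta$, but different values $V^{\rm ind}(0)$.*

*Proof.* Put $\chi(x)=\max\{-1,\min\{1,x\}\}$ and fix $A>\theta$. Let $\dot y=Ly+A-\theta\chi(y)$ with $y(0)=0$, and define $t_1$ by $y(t_1)=1$. Use the control set and cost of (5.2), with $R=2A\phi(t_1+1)$, and the drifts
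$$f_1=Lx+u+\chi(x)w,\qquad f_2=Lx+u+|\chi(x)|w.$$
The ball is invariant under $w\mapsto-w$, so the Bellman operators agree.

Set $v_*=\int_0^\infty e^{-\rho t}G(y(t))\,dt$. In either system, the controls $u\equiv\pm A$ ensure $|Y_t^\pm|\ge y(t)$ against every law path. For $f_1$, a constant law with mean $-\theta$ forces $|Y_t|\le y(t)$ under every control. By Lemma 2.2(iii), $V^{\rm ind}(0)=v_*$ for the first system.

For $f_2$, fix a deterministic law path and let $\Sigma=(|Y^+|+|Y^-|)/2$. After time $t_1$, the disturbance terms cancel and $\dot\Sigma=L\Sigma+A$. Thus $\Sigma(t)-y(t)\ge\theta(t-t_1)$. Both trajectories remain in $[-R,R]$ until time $t_1+1$. A fair choice of sign therefore gives
$$V^{\rm ind}(0)=B(0)\le v_*-\theta\int_0^1e^{-\rho(t_1+t)}t\,dt<v_*.\qquad∎$$

## 7 Conclusions

The sampled limit and stability theorems of [1] depend on the adversary observing the disturbances. Under the same growth assumptions, independent disturbances lead to the blind value when the ball contains no point mass, and to an obstacle problem otherwise. The transition can concentrate almost the whole cost of robustness at one radius.

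The policies constructed here remember past disturbances, and the extracted index comes from an existence argument. We have not determined the limit for memoryless state feedback, the limit when the state does not reveal the disturbance, or the rate of convergence.
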